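# Policy Iteration to the Pareto Front of Stochastic Stackelberg Games at Every Discount Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary leader policies in two-player general-sum stochastic Stackelberg games (SSGs) against a follower who best responds exactly. The policy iteration of Kudo and Akimoto improves the leader's value monotonically, but it is guaranteed to reach the Pareto front only for a myopic leader, and each update searches the whole policy space. We give a monotone policy iteration built from state-wise linear programs. For all discount rates, all tie-breaking rules and almost every follower reward, its values converge to the Pareto front. If ties favor the leader, it also yields a Pareto-optimal policy as a limit in every game. When the follower's reward is randomly perturbed, it certifies a Pareto gap of at most $\varepsilon$ with high probability in polynomial time, for any fixed number of states. Without the perturbation, the problem is NP-hard with two states. With it, the exponent of our running time has optimal order under the randomized exponential time hypothesis.

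## 1. Introduction

In a Markov decision process (MDP), policy iteration has three useful properties. It updates each state separately, it never lowers the value of a state, and it reaches an optimal policy.

A stochastic Stackelberg game has two agents. The *leader* commits to a stationary policy, and the *follower* solves the MDP that this policy induces. A change of the leader's policy at one state can now alter the follower's behavior at other states. As a result, a policy that is best for the leader at all states, called a stationary Stackelberg equilibrium (SSE) policy, may not exist (Bucarey et al., 2022).

Kudo and Akimoto (2024) therefore proposed to aim at the Pareto front of the leader's state values, and to approach it by monotone improvement. In their example of an e-commerce platform, the owner revises the site without losing profit from any user state, until no such revision is left. Their main theorem reaches this target when the leader's discount rate $\gamma_A$ is zero. For $\gamma_A>0$, it places the limit on the boundary of the reachable values but not necessarily on the front. They left open Pareto optimality for $\gamma_A>0$, a necessary and sufficient condition for it, and a state-wise update.

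We address these three questions by searching over the follower's value function. Once that function is prescribed, the follower's incentive constraints separate across states, and the leader faces an ordinary MDP.

### 1.1. Main Contributions

First, we show that the earlier iteration misses an existing SSE on an open set of follower reward offsets, for every $\gamma_A>0$. We also give a degenerate game in which no monotone method reaches the front, even for $\gamma_A=0$ (Section 5).

Second, we derive a state-wise policy improvement theorem, and a condition for Pareto optimality that is necessary and sufficient when ties favor the leader (Section 6.2).

Third, we prove our main result: monotone convergence to the Pareto front for all discount rates and almost every follower reward, with a computable error bound and a convergence rate (Section 6.3). In particular, the values converge to the SSE value in these games whenever an SSE exists.

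Finally, we prove lower bounds for both unperturbed and perturbed games (Section 6.4).

## 2. Preliminaries

### 2.1. Markov Decision Process

We use the following facts about a finite MDP with discount rate $\gamma<1$ (Puterman, 1994, Chapter 6). The Bellman operators are monotone $\gamma$-contractions in the maximum norm. A policy is optimal at all states exactly when its value solves the Bellman optimality equation. Policy iteration finds a deterministic such policy in finitely many steps. For rewards in $[0,1]$, its error after $j$ steps is at most $\gamma^j/(1-\gamma)$.

### 2.2. Stochastic Stackelberg Game

An SSG has $n$ states $\mathcal S$, a finite set $\mathcal A$ of leader actions, and a set $\mathcal B$ of $k\ge2$ follower actions. It has transitions $p(s'|s,a,b)$, rewards $r_i(s,a,b)$ and discount rates $\gamma_i\in[0,1)$, where $i=A$ is the leader and $i=B$ is the follower. We extend $p$ and $r_i$ linearly to mixed actions $x\in\Delta(\mathcal A)$.

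A *pair* $(f,g)$ consists of a leader policy $f:\mathcal S\to\Delta(\mathcal A)$ and a deterministic follower policy $g:\mathcal S\to\mathcal B$. The vector $V_i^{fg}\in\mathbb R^{\mathcal S}$ lists player $i$'s expected discounted reward from each state. The set of pairs is compact, and $V_i^{fg}$ is continuous on it.

We write $v\succcurlyeq v'$, and say that $v$ *dominates* $v'$, if $v(s)\ge v'(s)$ for all $s$. We write $v\succ v'$ if also $v\ne v'$.

## 3. Problem Setting

After positive affine rescaling, we may assume that $r_A\in[0,1]$ and
$$r_B(s,a,b)=c(s,a,b)+\xi(s,b),\qquad c(s,a,b)\in[0,1],\quad \xi(s,b)\in[0,1).$$
For example, scale $r_B$ into $[0,1)$ and take $\xi(s,b)=\min_a r_B(s,a,b)$. We call the $nk$ numbers $\xi(s,b)$ the *offsets*. Put $H=1/(1-\gamma_B)$, so that the follower's values lie in $[0,2H]$.

"Almost every" refers to Lebesgue measure on the offsets, with all other data fixed arbitrarily. A *$\phi$-smoothed game* has independent random offsets whose densities are at most $\phi$. All its other data, including the initial policy, are fixed beforehand. Uniform noise of width $1/\phi$ is an example.

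For $w\in\mathbb R^{\mathcal S}$, let
$$q(s,x,b;w)=r_B(s,x,b)+\gamma_B\sum_{s'}p(s'|s,x,b)w(s').$$
The *slacks* and the *margin* of a pair are
$$D_{s,b}(f,g)=V_B^{fg}(s)-q(s,f(s),b;V_B^{fg}),\qquad \mu(f,g)=\min_{s,\ b\ne g(s)}D_{s,b}(f,g).$$
By the Bellman optimality equation, $g$ is a best response to $f$ at all states exactly when $\mu(f,g)\ge0$. It is the only best response exactly when $\mu(f,g)>0$.

If each offset increases by an amount in $[0,\sigma]$, both terms of a slack increase by amounts in $[0,H\sigma]$. The new slacks $D'$ therefore satisfy
$$|D'_{s,b}(f,g)-D_{s,b}(f,g)|\le H\sigma. \tag{1}$$

A tie-breaking rule selects a best response $R_B^*(f)$ for each $f$. The rule is arbitrary unless stated otherwise. Write $V_A^{f\dagger}=V_A^{fR_B^*(f)}$, and let $\mathcal V$ be the set of these vectors. The pairs with nonnegative margin form a compact set, so
$$\operatorname{cl}\mathcal V\subseteq\{V_A^{fg}:\mu(f,g)\ge0\}. \tag{2}$$

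We say that *ties favor the leader* if $V_A^{f\dagger}\succcurlyeq V_A^{fg}$ for every $f$ and every best response $g$. Such a rule exists, because choosing among the follower's optimal actions at each state is an MDP for the leader.

Fix a continuous scalarization $\mathcal L:[0,1/(1-\gamma_A)]^{\mathcal S}\to[0,1]$ such that $v\succ v'$ implies $\mathcal L[v]>\mathcal L[v']$. A normalized sum with positive weights is an example.

**Definition 1 (Pareto front and Pareto gap).** The Pareto front $\mathcal{PV}$ is the set of maximal elements of $\operatorname{cl}\mathcal V$ under $\succcurlyeq$. A policy $f$ is Pareto-optimal (PO) if $V_A^{f\dagger}\in\mathcal{PV}$. The Pareto gap of $v\in\operatorname{cl}\mathcal V$ is
$$\Gamma(v)=\max\{\mathcal L[v']-\mathcal L[v]:v'\in\operatorname{cl}\mathcal V,\ v'\succcurlyeq v\}.$$

This front is the one defined by Kudo and Akimoto. We have $\Gamma(v)=0$ exactly when $v\in\mathcal{PV}$, and $v'\succcurlyeq v$ implies $\Gamma(v')\le\Gamma(v)$. An SSE policy is one whose value dominates all of $\mathcal V$. If one exists, its value is the only point of $\mathcal{PV}$.

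## 4. Related Work

The closest work is Kudo and Akimoto (2024), which Section 5 examines. Bucarey et al. (2022) show that a dynamic programming operator finds an SSE in special classes, such as games with a myopic follower. Jeong and Lee (2026) bound the error of Stackelberg Q-value iteration when the follower observes the leader's action. Their bound has a residual term that need not vanish. In contrast, both of our players may be farsighted, and an SSE need not exist.

Conitzer and Sandholm (2006) solve the one-state problem with one linear program per follower action. Vorobeychik and Singh (2012) give a mixed-integer nonlinear program for stationary commitment, together with a mixed-integer linear approximation. Dibangoye et al. (2025) develop dynamic programming for history-dependent commitments. They also discuss why a single-stage update that preserves the follower's value can fail to give an equilibrium. Hardness results appear in their paper, in Letchford et al. (2012), and in Bahmani et al. (2026). Our lower bounds concern randomized stationary policies in games with few states.

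Several of our tools have earlier sources. Enforcing incentives through prescribed continuation values is the method of Abreu et al. (1990), and Judd et al. (2003) combine it with inner and outer approximations. Von Stengel and Zamir (2010) show that tie-breaking does not affect the commitment value of generic bimatrix games. Our two-state reduction adapts a construction of Matsui (1996).

Smoothed analysis is due to Spielman and Teng (2004). It has been applied to zero-sum games on graphs (Loff and Skomra, 2024; Asadi et al., 2026) and to local Stackelberg equilibria of matrix games (Ananthakrishnan et al., 2025). Our Lemma 7 adapts the isolation arguments of Mulmuley et al. (1987) and Beier and Vöcking (2006). The additional difficulty here is that the current iterate, which the next one must dominate, itself depends on the noise.

## 5. Analysis of the Existing Policy Iteration

Given $f_t$ and $v_t=V_A^{f_t\dagger}$, Kudo and Akimoto evaluate a new policy $f$ by
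$$Q_t(s,f)=r_A(s,f(s),g(s))+\gamma_A\sum_{s'}p(s'|s,f(s),g(s))v_t(s'),\qquad g=R_B^*(f).$$
Their update maximizes the gain $\mathcal L[Q_t(\cdot,f)]-\mathcal L[v_t]$, exactly or within a fixed positive factor, subject to $Q_t(\cdot,f)\succcurlyeq v_t$.

Their Theorem 11 states that $v_t$ increases to a boundary point $v_\infty$ of $\mathcal V$, and that
$$\min_s\,(v(s)-v_\infty(s))\le\gamma_A\max_s\,(v(s)-v_\infty(s))\qquad\text{for all }v\in\mathcal V. \tag{3}$$
Its part (d) states that $v_\infty\in\mathcal{PV}$ if $\gamma_A=0$. The next proposition shows what an extension to $\gamma_A>0$ must overcome. The proof is in Appendix A.

**Proposition 2.** Let $\gamma_B\in(0,1)$.

(a) For every $\gamma_A\in(0,1)$, there is a two-state game with the following property for all sufficiently small offsets. An SSE exists, but from a nonempty open set of initial policies, the limit of the above iteration is at most half the SSE value at each state.

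(b) For every $\gamma_A\in[0,1)$, there is a two-state game, with ties broken by a fixed order, with the following property. From a nonempty open set of initial policies, no sequence of policies with monotone values converges in value to $\mathcal{PV}$.

Part (a) shows that a different update is needed. Part (b) shows that a monotone convergence theorem must either exclude some games or restrict the tie-breaking rule.

The latter point also applies to Theorem 11(d) of Kudo and Akimoto. Its proof equates the suprema of $\mathcal L$ over $\{v\in\mathcal V:v\succcurlyeq v_t\}$ and $\{v\in\operatorname{cl}\mathcal V:v\succcurlyeq v_t\}$. That step is valid when ties favor the leader, but it fails in the game of part (b).

## 6. Certified Pareto Policy Iteration

### 6.1. Restricted MDPs

Let $\lfloor\cdot\rfloor_h$ round each coordinate down to a multiple of $h$, with $\lfloor\cdot\rfloor_0$ the identity. Let $q^h$ be the function $q$ computed with offsets $\lfloor\xi\rfloor_h$.

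**Definition 3 (Restricted MDP).** Let $w\in\mathbb R^{\mathcal S}$, $h\ge0$ and $\theta\in\mathbb R$. The MDP $\mathcal M(w,h,\theta)$ has reward $r_A$, transitions $p$ and discount rate $\gamma_A$. Its actions at $s$ are the $(x,b)\in\Delta(\mathcal A)\times\mathcal B$ such that
$$|q^h(s,x,b;w)-w(s)|\le2h, \tag{4}$$
$$q^h(s,x,b;w)-q^h(s,x,b';w)\ge\theta\qquad\text{for all }b'\ne b. \tag{5}$$
A pair $(f,g)$ is *admissible* if $(f(s),g(s))$ is such an action at every $s$. The MDP is *feasible* if it has an admissible pair.

Constraint (4) keeps the follower's value near $w$, and (5) controls its incentive to deviate. For fixed $s$ and $b$, they define a polytope $X_{s,b}$ of mixed actions. Policy improvement from a leader value $v$ thus solves, separately at each state,
$$\max_{b\in\mathcal B}\ \max_{x\in X_{s,b}}\Big\{r_A(s,x,b)+\gamma_A\sum_{s'}p(s'|s,x,b)v(s')\Big\}. \tag{6}$$
This requires $k$ linear programs per state. The following lemma is proved in Appendix B.

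**Lemma 4.** In a feasible restricted MDP, policy iteration with vertex solutions of (6) ends at an admissible pair whose leader value dominates that of every admissible pair. For rational data, its running time is polynomial in the encoding length and $1/(1-\gamma_A)$.

We fix a deterministic implementation and call its output the *solution* of the restricted MDP.

### 6.2. Policy Improvement Theorem

For $h>0$, let $w$ range over the grid $(h\mathbb Z\cap[0,2H])^{\mathcal S}$, and define two finite sets of pairs:

- The *safe candidates* $\mathcal C(h)$ are the solutions of the feasible MDPs $\mathcal M(w,h,7Hh)$.
- The *optimistic candidates* $\bar{\mathcal C}(h)$ are the solutions of the feasible MDPs $\mathcal M(w,h,-2h)$.

Both sets depend on $\xi$ only through $\lfloor\xi\rfloor_h$. The next two theorems are proved in Appendix C.

**Theorem 5 (Policy improvement).** Let $h>0$ and $\delta=9Hh$.

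(a) Every $(f,g)\in\mathcal C(h)$ has $\mu(f,g)>0$, and hence $V_A^{f\dagger}=V_A^{fg}$.

(b) If $\mu(f,g)\ge\delta$, some $(f',g')\in\mathcal C(h)$ has $V_A^{f'g'}\succcurlyeq V_A^{fg}$.

(c) Every $(f,g)\in\bar{\mathcal C}(h)$ has $\mu(f,g)\ge-\delta$.

(d) If $\mu(f,g)\ge0$, some $(f',g')\in\bar{\mathcal C}(h)$ has $V_A^{f'g'}\succcurlyeq V_A^{fg}$.

The discretization error appears only in the margin. The dominance relations have no error term, which makes exact monotone improvement possible.

**Theorem 6 (Necessary and sufficient condition for PO policies).** Let $U(w)$ be the optimal value of $\mathcal M(w,0,0)$ when this MDP is feasible. If no $w$ satisfies $U(w)\succ V_A^{f\dagger}$, then $f$ is PO. If ties favor the leader, the converse also holds.

### 6.3. Policy Iteration for PO Policies

Put $h_t=2^{-2^t}$ for $t\ge0$, so that $h_{t+1}=h_t^2$. The algorithm improves the policy with safe candidates and bounds the remaining gap with optimistic ones. It resolves ties between candidates by a fixed order on the grid, with the current policy first.

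> **Algorithm 1: Certified Pareto Policy Iteration**
>
> **Input:** a policy $f_0$ and its value $v_0=V_A^{f_0\dagger}$.
>
> For $t=1,2,\dots$:
>
> 1. Compute $\mathcal C(h_t)$ and $\bar{\mathcal C}(h_t)$ using (6).
> 2. Among $v_{t-1}$ and the leader values of safe candidates that dominate $v_{t-1}$, let $v_t$ maximize $\mathcal L$. Let $f_t$ be the corresponding policy.
> 3. Among optimistic candidates whose leader values dominate $v_t$, let $(\bar f_t,\bar g_t)$ maximize $\mathcal L$.
> 4. Report $f_t$ and the certificate $\kappa_t=\mathcal L[V_A^{\bar f_t\bar g_t}]-\mathcal L[v_t]$.

By Theorem 5, a large certificate means that some performance target can be met with margin $-\delta$ but not with margin $\delta$. The next lemma shows that this is unlikely, even if the target depends on the leading bits of the offsets. The proof is in Appendix D.

**Lemma 7.** Consider a $\phi$-smoothed game, and let $h\in\{1,\frac12,\frac14,\dots\}$. Let $\Omega(\xi)$ be a compact set of pairs that depends on $\xi$ only through $\lfloor\xi\rfloor_h$. Put $M(\xi)=\max_{(f,g)\in\Omega(\xi)}\mu(f,g)$, with $\max\emptyset=-\infty$. Then, for all real $\alpha<\beta$,
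$$\Pr[\alpha\le M<\beta]\le\frac{nk\phi(\beta-\alpha)}{h}.$$

The factor $1/h$ is the cost of letting the target depend on the noise. Squaring the mesh in each round compensates for it. We now state the main theorem, which is proved in Appendix E.

**Theorem 8 (Main theorem).** Fix any $\gamma_A,\gamma_B\in[0,1)$, any $p,r_A,c$, and any initial policy $f_0$. Algorithm 1 has the following properties.

(a) For every $\xi$, we have $v_t=V_A^{f_t\dagger}$ and $v_{t+1}\succcurlyeq v_t$. The values converge to some $v_\infty$, and $\Gamma(v_\infty)\le\Gamma(v_t)\le\kappa_t$ for all $t\ge1$.

(b) For every $\xi$, no policy $f$ with a unique best response satisfies $V_A^{f\dagger}\succ v_\infty$.

(c) For every $\xi$, if ties favor the leader, each accumulation point of $(\bar f_t)$ is a PO policy whose value dominates every $v_t$. Moreover, $\kappa_t\to\Gamma(v_\infty)$.

(d) For almost every $\xi$ and every tie-breaking rule, $\kappa_t\to0$ and
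$$v_\infty\in\mathcal{PV}.$$

(e) In a $\phi$-smoothed game, for every tie-breaking rule and every $t\ge0$,
$$\mathbb E[\kappa_{t+1}]\le\frac{19\,nk\phi}{1-\gamma_B}\,2^{-2^t}.$$

Inequality (3) excludes only improvements that are sufficiently uniform across states. Part (d) excludes all improvements, for every $\gamma_A$. The word "almost" cannot be removed, by Proposition 2(b). Part (c) has no exceptional set, and its accumulation points exist by compactness.

Later rounds are more expensive, so we also give a bound on the total work.

**Corollary 9.** In a $\phi$-smoothed game, let $\varepsilon,\eta\in(0,1)$ and $\Lambda=19nk\phi H/(\varepsilon\eta)$. With probability at least $1-\eta$, Algorithm 1 reports $\kappa_t\le\varepsilon$ after processing at most $4(3H\Lambda^4)^n$ restricted MDPs. If the nonrandom data are rational with encoding length $\ell$, and $\mathcal L$ is a weighted sum, this takes time
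$$\Lambda^{O(n)}\operatorname{poly}\big(\ell,\,1/(1-\gamma_A)\big).$$

Only the running time is probabilistic. The certificate is valid in every game.

### 6.4. Lower Bounds

Corollary 9 uses random offsets, and its exponent is linear in $n$. The next theorem shows that both features are needed, under standard complexity assumptions. The randomized exponential time hypothesis (ETH) says that 3-SAT on $N$ variables has no bounded-error algorithm running in time $2^{o(N)}$. The proof is in Appendix F.

**Theorem 10.** Fix rational $\gamma_A\in[0,1)$ and $\gamma_B\in(0,1)$. Let $\mathcal L[v]=\frac{1-\gamma_A}{n}\sum_sv(s)$ and $\varepsilon=\frac{1-\gamma_A}{2n}$.

(a) Finding a policy with Pareto gap at most $\varepsilon$ is NP-hard, even if $n=2$, ties favor the leader, and an SSE exists. A single update of the iteration in Section 5 is also NP-hard on these games.

(b) Assume the randomized ETH. For no computable $F$ does an algorithm find such a policy in every $\phi$-smoothed game, with probability at least $2/3$, in time $F(n)(\ell\phi)^{o(n)}$.

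## 7. Limitation and Future Work

We obtained monotone convergence to the Pareto front without assuming that either player is myopic. Three limitations remain.

First, the safe iterates may stop short of the front on the exceptional null set. There we do not claim (3), and the optimistic policies in Theorem 8(c) need not perform well before the limit. If the global update of Kudo and Akimoto is available, running it from any $f_t$ recovers (3) and keeps the Pareto gap at most $\kappa_t$.

Second, the grid is practical only for small state spaces. Theorem 10 indicates that a substantial improvement needs further structure. We do not know whether the dependence on $1/\varepsilon$ can be made polylogarithmic for fixed $n$.

Third, the transitions and both reward functions must be known. A version that learns them from samples is left for future work.

## Appendix A. Proof of Proposition 2

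Both games have states $s_1,s_2$ and two actions per player. State $s_1$ is absorbing. At $s_2$, the follower's action $b_1$ stays and $b_2$ moves to $s_1$. The leader's policy matters only through $x=f(s_1)(a_1)$. The table gives the expected rewards $(r_A,c)$.

| Game | $s_1,b_1$ | $s_1,b_2$ | $s_2,b_1$ | $s_2,b_2$ |
|---|---|---|---|---|
| (a) | $(x,\,x)$ | $(x,\,x)$ | $(\gamma_A/2,\,1/4)$ | $(0,\,1/4)$ |
| (b) | $(1/2,\,1/2)$ | $(x,\,1-x)$ | $(0,\,1/2)$ | $(1,\,1/2)$ |

**Proof of (a).** At $\xi=0$, a follower policy that stays has slack $D_{s_2,b_2}=\gamma_BH(1/4-x)$. Let all offsets be smaller than $\gamma_B/20$. By (1), the follower stays if $x\le1/5$ and moves if $x\ge1/3$.

The leader's value is $(x,\gamma_A/2)/(1-\gamma_A)$ if the follower stays, and $(x,\gamma_Ax)/(1-\gamma_A)$ if it moves. Hence $x=1$ is an SSE policy, with value $(1,\gamma_A)/(1-\gamma_A)$.

Start with $x_0<1/5$. If the follower stays against $f_t$, then $x_t<1/3$. Any $f$ that makes it move then has
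$$Q_t(s_2,f)=\frac{\gamma_Ax_t}{1-\gamma_A}<\frac{\gamma_A}{2(1-\gamma_A)}=v_t(s_2),$$
so $f$ cannot be selected. By induction the follower always stays, and $v_\infty\preccurlyeq(1/3,\gamma_A/2)/(1-\gamma_A)$.

**Proof of (b).** Take $\xi=0$ and break ties toward $b_1$. If $x\ge1/2$, the follower's value is $H/2$ at both states, and it plays $b_1$ at both. If $x<1/2$, it strictly prefers $b_2$ at both. Thus $\mathcal V$ consists of
$$v^\circ=\Big(\frac1{2(1-\gamma_A)},\,0\Big)\qquad\text{and}\qquad v^x=\Big(\frac x{1-\gamma_A},\,1+\frac{\gamma_Ax}{1-\gamma_A}\Big),\quad 0\le x<\tfrac12 .$$
No $v^x$ dominates $v^\circ$, so every monotone sequence started at $x_0>1/2$ has constant value $v^\circ$. But $\lim_{x\uparrow1/2}v^x\succ v^\circ$, so $v^\circ\notin\mathcal{PV}$. ∎

## Appendix B. Proof of Lemma 4

The objective in (6) is linear in $x$. The restricted MDP therefore has the same Bellman optimality operator as the finite MDP whose actions at $s$ are the $(x,b)$ with $x$ a vertex of $X_{s,b}$. Policy iteration on this finite MDP ends at a pair whose value $U$ is the fixed point of that operator.

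Let $(f,g)$ be admissible, and let $T^{fg}$ be its evaluation operator for the leader. Then $T^{fg}U\preccurlyeq U$. Iterating $T^{fg}$ gives $V_A^{fg}\preccurlyeq U$.

Now let the data be rational. Each linear program can be tested for feasibility and solved at a vertex in polynomial time. By Cramer's rule, the state values of all vertex policies have denominators at most $2^P$, where $P$ is polynomial in the encoding length. Distinct such values differ by at least $2^{-2P}$. Hence the $j$-th iterate is optimal once $\gamma_A^j/(1-\gamma_A)<2^{-2P}$. This holds after a number of steps polynomial in $P$ and $1/(1-\gamma_A)$. ∎

## Appendix C. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Fix a pair $(f,g)$ and put $u=V_B^{fg}$. For a vector $w$, let
$$e(s,b)=q(s,f(s),b;u)-q^h(s,f(s),b;w).$$
Since $u(s)=q(s,f(s),g(s);u)$, we have
$$q^h(s,f(s),g(s);w)-q^h(s,f(s),b;w)=D_{s,b}(f,g)-e(s,g(s))+e(s,b). \tag{7}$$

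*Claim 1. If $\mu(f,g)\ge\theta+2h$, then $(f,g)$ is admissible in $\mathcal M(w,h,\theta)$ for the grid point $w=\lfloor u\rfloor_h$.*

The coordinates of $u-w$ and of $\xi-\lfloor\xi\rfloor_h$ lie in $[0,h]$, so $e(s,b)\in[0,2h]$. Then (7) gives (5). Constraint (4) follows from
$$q^h(s,f(s),g(s);w)-w(s)=u(s)-w(s)-e(s,g(s))\in[-2h,h].$$

*Claim 2. If $(f,g)$ is admissible in $\mathcal M(w,h,\theta)$, then $\mu(f,g)\ge\theta-6Hh$.*

By (4), $|q(s,f(s),g(s);w)-w(s)|\le3h$ for all $s$. The follower's evaluation operator is a $\gamma_B$-contraction with fixed point $u$, so $\|u-w\|_\infty\le3Hh$. It follows that
$$-3\gamma_BHh\le e(s,b)\le h+3\gamma_BHh.$$
For $b\ne g(s)$, (5) and (7) now give $D_{s,b}(f,g)\ge\theta-h-6\gamma_BHh$. This is at least $\theta-6Hh$, because $1+\gamma_BH=H$.

Claim 2 with $\theta=7Hh$ proves (a), and with $\theta=-2h$ it proves (c). Claim 1 and Lemma 4, with the same two values of $\theta$, prove (b) and (d). Here we use $7Hh+2h\le\delta$ and $2h+6Hh\le\delta$. ∎

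**Proof of Theorem 6.** For $h=\theta=0$, constraint (4) at all states says that $V_B^{fg}=w$. Constraint (5) then says that $\mu(f,g)\ge0$.

Suppose that $f$ is not PO. By (2), some pair $(f',g')$ with nonnegative margin has $V_A^{f'g'}\succ V_A^{f\dagger}$. This pair is admissible for $w=V_B^{f'g'}$, so $U(w)\succ V_A^{f\dagger}$.

Conversely, suppose that $U(w)\succ V_A^{f\dagger}$, and let $(f',g')$ be the solution of $\mathcal M(w,0,0)$. Then $g'$ is a best response to $f'$. If ties favor the leader, $V_A^{f'\dagger}\succcurlyeq U(w)$, so $f$ is not PO. ∎

## Appendix D. Proof of Lemma 7

We raise the required slack from $\alpha$ to $\beta$ one constraint at a time. Enumerate $\mathcal S\times\mathcal B$ as $(s_i,b_i)$, $1\le i\le nk$. For $0\le j\le nk$, let $E_j$ be the event that some $(f,g)\in\Omega(\xi)$ satisfies, for every $i$ with $b_i\ne g(s_i)$,
$$D_{s_i,b_i}(f,g)\ge\begin{cases}\beta,&i\le j,\\ \alpha,&i>j.\end{cases}$$
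By compactness, $E_j$ is relatively closed in each cube on which $\lfloor\xi\rfloor_h$ is constant, so it is measurable. The events decrease from $E_0=\{M\ge\alpha\}$ to $E_{nk}=\{M\ge\beta\}$. It suffices to prove
$$\Pr[E_{j-1}\setminus E_j]\le\phi(\beta-\alpha)/h.$$

Condition on all offsets except $y=\xi(s_j,b_j)$. Restrict $y$ to one of the $1/h$ intervals $I$ on which $\lfloor y\rfloor_h$ is constant. Then $\Omega(\xi)$ is a fixed set $\Omega$.

If $g(s_j)\ne b_j$, the value $V_B^{fg}$ does not depend on $y$. Neither do the slacks with index $i\ne j$. The remaining slack has the form $\rho(f,g)-y$, with $\rho$ continuous and independent of $y$.

Let $\Omega'$ consist of the pairs in $\Omega$ that have $g(s_j)\ne b_j$ and meet the requirements with index $i\ne j$. These requirements are the same in $E_{j-1}$ and $E_j$. The set $\Omega'$ is compact and does not depend on $y\in I$.

A witness for $E_{j-1}$ with $g(s_j)=b_j$ is also a witness for $E_j$. Hence, on $E_{j-1}\setminus E_j$, the set $\Omega'$ is nonempty and
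$$\alpha\le\max_{\Omega'}\rho-y<\beta.$$
This confines $y\in I$ to an interval of length $\beta-\alpha$, which has probability at most $\phi(\beta-\alpha)$. Summing over the $1/h$ intervals $I$ and averaging over the other offsets completes the proof. ∎

## Appendix E. Proofs of Theorem 8 and Corollary 9

Write $\delta_t=9Hh_t$. We prove (e) before (d).

**Proof of (a).** Theorem 5(a) gives $v_t=V_A^{f_t\dagger}$, and Step 2 gives monotonicity. The values are bounded, so they converge to some $v_\infty\in\operatorname{cl}\mathcal V$.

Let $v\in\operatorname{cl}\mathcal V$ dominate $v_t$. By (2) and Theorem 5(d), the value of some optimistic candidate dominates $v$, and that candidate is eligible in Step 3. Taking $v=v_t$ shows that Step 3 is well defined. For general $v$ we get
$$\mathcal L[v]\le\mathcal L[V_A^{\bar f_t\bar g_t}]=\mathcal L[v_t]+\kappa_t. \tag{8}$$
Thus $\Gamma(v_t)\le\kappa_t$. Finally, $v_\infty\succcurlyeq v_t$ gives $\Gamma(v_\infty)\le\Gamma(v_t)$.

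**Proof of (b).** Suppose that $f$ has a unique best response $g$ and that $V_A^{fg}\succ v_\infty$. For large $t$, $\mu(f,g)\ge\delta_t$. By Theorem 5(b), round $t$ has a safe candidate whose value dominates $V_A^{fg}$, and hence $v_{t-1}$. Then $\mathcal L[v_t]\ge\mathcal L[V_A^{fg}]>\mathcal L[v_\infty]$, which contradicts (a).

**Proof of (c).** Take a subsequence along which $\bar f_t\to f^*$. Pass to a further subsequence on which $\bar g_t$ is a constant $g^*$, and put $u=V_A^{f^*g^*}$.

By continuity and Theorem 5(c), $u\succcurlyeq v_\infty$ and $\mu(f^*,g^*)\ge0$. Ties favor the leader, so $v^*:=V_A^{f^*\dagger}\succcurlyeq u$. Apply (8) to a maximizer in the definition of $\Gamma(v_\infty)$ and pass to the limit. This gives the first inequality in
$$\mathcal L[v_\infty]+\Gamma(v_\infty)\le\mathcal L[u]\le\mathcal L[v^*]\le\mathcal L[v_\infty]+\Gamma(v_\infty).$$
All these terms are therefore equal. So $v^*$ maximizes $\mathcal L$ over the elements of $\operatorname{cl}\mathcal V$ that dominate $v_\infty$, and $f^*$ is PO.

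We also obtain $\kappa_t\to\Gamma(v_\infty)$ along the subsequence. By compactness, every subsequence has a further subsequence of this kind. Hence the whole sequence $\kappa_t$ has this limit.

**Proof of (e).** Put $h=h_t$ and $\delta=\delta_{t+1}=9Hh^2$.

*Step 1: with high probability, $v_t$ is determined by $\lfloor\xi\rfloor_h$.* Let $M^0=\max_g\mu(f_0,g)$, which is always nonnegative. Lemma 7, with mesh $1$ and the fixed set of pairs $(f_0,g)$, gives
$$\Pr[M^0<\beta]\le nk\phi\beta\qquad\text{for all }\beta>0. \tag{9}$$
In particular, $f_0$ almost surely has a unique best response. On that event the run does not depend on the tie-breaking rule. Each $\kappa_j$ is then a function of this best response and of $\lfloor\xi\rfloor_{h_j}$, so it is measurable.

Let $\tilde v$ be the $t$-th value of Algorithm 1 started at $f_0$ in the game with offsets $\lfloor\xi\rfloor_h$ and lexicographic tie-breaking. This is a function of $\lfloor\xi\rfloor_h$.

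Let $E$ be the event $M^0\ge Hh$. Since $\|\xi-\lfloor\xi\rfloor_h\|_\infty<h$, inequality (1) shows that on $E$ the two games have the same unique best response to $f_0$. They therefore have the same $v_0$. They also have the same candidates in rounds $1,\dots,t$, because $h_1,\dots,h_t$ are multiples of $h$. Thus $v_t=\tilde v$ on $E$. By (9), $\Pr[E^c]\le nk\phi Hh$.

*Step 2: a large certificate forces a small best margin.* For $\tau\in[0,1]$, define
$$\Omega_\tau=\{(f,g):V_A^{fg}\succcurlyeq\tilde v,\ \mathcal L[V_A^{fg}]\ge\tau\},\qquad M_\tau=\max_{\Omega_\tau}\mu .$$
The leader's value of a fixed pair does not depend on $\xi$. Hence $\Omega_\tau$ satisfies the hypotheses of Lemma 7 with mesh $h$.

Suppose that $E$ holds and that
$$\mathcal L[v_{t+1}]<\tau\le\mathcal L[v_{t+1}]+\kappa_{t+1}. \tag{10}$$
Then $(\bar f_{t+1},\bar g_{t+1})\in\Omega_\tau$, so $M_\tau\ge-\delta$ by Theorem 5(c). If $M_\tau\ge\delta$, Theorem 5(b) would give a safe candidate in round $t+1$ whose value dominates $v_t$ and has scalarization at least $\tau$. This contradicts (10). Therefore $-\delta\le M_\tau<\delta$.

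*Step 3: integration over $\tau$.* The values of $\tau$ satisfying (10) form a subinterval of $[0,1]$ of length $\kappa_{t+1}$. By Fubini's theorem and Lemma 7,
$$\mathbb E[\kappa_{t+1}]\le\Pr[E^c]+\int_0^1\Pr[E\text{ and (10) hold}]\,d\tau\le nk\phi Hh+\frac{2nk\phi\delta}{h}=19nk\phi Hh.$$

**Proof of (d).** Take $\xi$ uniform on $[0,1)^{\mathcal S\times\mathcal B}$, so that $\phi=1$. By (e), $\sum_t\mathbb E[\kappa_t]<\infty$, and hence $\kappa_t\to0$ almost everywhere. By Step 1, the exceptional set can be chosen independently of the tie-breaking rule. Outside it, (a) gives $\Gamma(v_\infty)=0$. ∎

**Proof of Corollary 9.** Let $t$ be the least index with $h_t\le1/\Lambda$. Since $\Lambda>2$, we have $t\ge1$ and $h_{t+1}=h_{t-1}^4>\Lambda^{-4}$. Theorem 8(e) and Markov's inequality give $\Pr[\kappa_{t+1}>\varepsilon]\le\eta$.

Round $j$ processes at most $2(3H/h_j)^n$ restricted MDPs. These bounds at least double from one round to the next, so their sum over $j\le t+1$ is at most $4(3H\Lambda^4)^n$. The grid points and rounded offsets in these rounds have $O(\log\Lambda)$ bits per coordinate. Lemma 4 now gives the time bound. ∎

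## Appendix F. Proof of Theorem 10

**Embedding a bilinear system.** Let $d\ge1$ and $|\mathcal A|\ge2$. Consider functions
$$G_b(x,z)=\sum_{a\in\mathcal A}x_a\Big(\alpha_{ab}+\sum_{j=1}^d\beta_{abj}z_j\Big),\qquad b=1,\dots,k-1,$$
of $x\in\Delta(\mathcal A)$ and $z\in\mathbb R^d$, with rational coefficients $|\alpha_{ab}|\le2$ and $|\beta_{abj}|\le1$. Constants and terms linear in $z$ can be written in this form, since $\sum_ax_a=1$.

We build a game with $n=d+1$ states $s_0,\dots,s_d$ and follower actions $0,\dots,k-1$. Set $\alpha_{a0}=\beta_{a0j}=0$ and $\omega=\gamma_B/(2n^2)$, and fix a leader action $a_1$.

For $j\ge1$, the state $s_j$ is absorbing, with $r_A=0$ and $c(s_j,a,b)=\mathbf 1[a=a_1]$. At $s_0$, set
$$r_A(s_0,a,b)=\mathbf 1[b=0],\qquad c(s_0,a,b)=\tfrac12+\omega\alpha_{ab},$$
$$p(s_j|s_0,a,b)=\frac1n+\frac{\beta_{abj}}{n^2}\quad(j\ge1),\qquad p(s_0|s_0,a,b)=\frac1n-\sum_{j=1}^d\frac{\beta_{abj}}{n^2}.$$
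The coefficient bounds make these valid rewards and probabilities.

Call $f$ *accepted* if the follower plays $0$ at $s_0$. An accepted policy has leader value $1/(1-\gamma_A/n)$ at $s_0$ and $0$ elsewhere. Every other policy has value $0$ at all states. Thus an SSE exists. If some policy is accepted, every policy with Pareto gap at most $\varepsilon$ is accepted.

Let $u$ be the follower's value when $\xi=0$ and it plays $0$ at $s_0$. Then
$$u(s_j)=Hf(s_j)(a_1)\quad(j\ge1),\qquad u(s_0)=\frac12+\frac{\gamma_B}n\sum_{j=0}^du(s_j).$$
Define $z_j(f)=2(u(s_j)-u(s_0))$. This does not depend on $f(s_0)$. Substitution shows that any $z\in[0,1]^d$ is obtained by choosing
$$f(s_j)(a_1)=\frac12+\frac{1-\gamma_B}{2}z_j+\frac{\gamma_B}{2n}\sum_{i=1}^dz_i\in[0,1].$$

At $\xi=0$, every $g$ with $g(s_0)=0$ satisfies
$$D_{s_0,b}(f,g)=-\omega\,G_b(f(s_0),z(f))\qquad(b\ge1).$$
Now let all offsets lie in $[0,\sigma]$. At an absorbing state, the follower's optimal actions are those of largest offset. Applying (1) at $s_0$, with each $G_b$ evaluated at $(f(s_0),z(f))$, gives
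$$\max_bG_b<-H\sigma/\omega\ \Longrightarrow\ f\text{ is accepted}\ \Longrightarrow\ \max_bG_b\le H\sigma/\omega. \tag{11}$$
If $\xi=0$ and ties favor the leader, $f$ is accepted exactly when $\max_bG_b\le0$.

**Proof of (a).** Take a 3-CNF formula with $N\ge2$ variables. Introduce nonnegative unknowns $X_i$ for $i\le N$ and $Y_{ij}$ for $i<j\le N$, and one real unknown $z$. Put $Z=\sum_i4^{-i}X_i$ and impose
$$X_i\le1,\qquad Y_{ij}\ge X_i+X_j-1,\qquad z=Z,$$
$$\sum_i16^{-i}X_i+2\sum_{i<j}4^{-i-j}Y_{ij}\le zZ.$$
For each clause, also require that its literals, written as $X_i$ or $1-X_i$, sum to at least $1$. A satisfying assignment gives a solution with $Y_{ij}=X_iX_j$ and $z\in[0,1]$.

Conversely, every solution satisfies
$$X_iX_j-Y_{ij}\le\min\{X_iX_j,\ (1-X_i)(1-X_j)\}\le X_i(1-X_i).$$
The last step averages the two terms with weights $1-X_i$ and $X_i$. Expanding $zZ=Z^2$ and using $\sum_{j>i}4^{-j}\le4^{-i}/3$, we obtain
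$$0\ge\sum_i16^{-i}X_i(1-X_i)-2\sum_{i<j}4^{-i-j}(X_iX_j-Y_{ij})\ge\frac13\sum_i16^{-i}X_i(1-X_i).$$
So $X$ is Boolean, and it satisfies the formula.

Let $J\ge3$ be the number of unknowns $X_i,Y_{ij}$. Represent each as $Jx_a$ for its own leader action $a$, and add one spare action to carry the remaining probability. Write the equality as two inequalities, and scale each inequality to meet the coefficient bounds. The embedding with $d=1$ and $\xi=0$ produces a two-state game in polynomial time.

This game has an accepted policy exactly when the formula is satisfiable, and any accepted policy reveals a satisfying assignment. This proves the first claim.

For the second claim, let $f_0(s_0)$ put all its mass on the action of $X_1$. Then $X_1=J>1$, so $v_0=0$. Now $Q_0(\cdot,f)$ equals $(1,0)$ if $f$ is accepted and $(0,0)$ otherwise. The update in Section 5 must therefore return an accepted policy whenever one exists.

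**Proof of (b).** Chen et al. (2006) show that if $d$-Clique on $N$-vertex graphs can be solved in time $F(d)N^{o(d)}$ for a computable $F$, then 3-SAT can be solved in subexponential time. The reduction is deterministic, so the implication also holds for bounded-error algorithms.

Take a graph on $\{1,\dots,N\}$ with at least one edge, and let $3\le d\le N$ and $K=\binom d2$. The leader's actions are the tuples $a=(i,j,y,y')$, where $1\le i<j\le d$ and $(y,y')$ is an ordered pair of adjacent vertices. The actions with the same $(i,j)$ form a *block*. Consider the expressions
$$\frac1K-\sum_{a\in\text{block}}x_a\quad\text{for each block},$$
$$\pm x_a\Big(\frac yN-z_i\Big),\qquad\pm x_a\Big(\frac{y'}N-z_j\Big)\quad\text{for each }a=(i,j,y,y').$$
Let the functions $G_b$ be these expressions minus $\zeta=1/(10KN^3)$. Let $\sigma$ be the largest power of two strictly below $\omega\zeta/H$, and draw the offsets uniformly from $[0,\sigma)$. Both $\ell$ and $\phi=1/\sigma$ are $N^{O(1)}$.

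Suppose that $y_1,\dots,y_d$ is a clique. Put $z_i=y_i/N$, and give probability $1/K$ to each action $(i,j,y_i,y_j)$. All the expressions vanish, so $G_b=-\zeta$ for every $b$. By (11), the corresponding policy is accepted for every draw of the offsets.

Conversely, let $f$ be accepted. By (11), all the expressions are at most $2\zeta$. Each block then has mass at least $1/(2K)$, so its heaviest action $a=(i,j,y,y')$ has $x_a\ge1/(2KN^2)$. Consequently
$$|y-Nz_i|\le4\zeta KN^3=\tfrac25,\qquad |y'-Nz_j|\le\tfrac25 .$$
At most one integer lies within $2/5$ of $Nz_i$. The heaviest actions therefore assign the same vertex to index $i$ in every block that involves $i$. These $d$ vertices are pairwise adjacent and form a clique.

Suppose that an algorithm as in (b) exists. Run it on this game, sampling the bits of $\xi$ as it reads them. Decode $d$ vertices from its output and test whether they form a clique. This never reports a false clique, and it finds a clique with probability at least $2/3$ if one exists. The running time is $F(d+1)N^{o(d)}$, which contradicts the randomized ETH. ∎
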